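\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\rf}{r^F}
\newcommand{\ri}{r^I}
\newcommand{\kf}{k^F}
\newcommand{\ki}{k^I}
\newcommand{\nf}{n^F}
\newcommand{\nii}{n^I}
\newcommand{\F}{\mathbb F}
\newcommand{\KK}{\mathbb K}
\newcommand{\LL}{\mathbb L}
\newcommand{\Z}{\mathbb Z}
\newcommand{\cM}{\mathcal M}
\newcommand{\cU}{\mathcal U}
\newcommand{\cR}{\mathcal R}
\newcommand{\Rtwo}{R_{\rm II}}
\newcommand{\Rthree}{R_{\rm III}}
\newcommand{\utwo}{u_{\rm II}}
\newcommand{\uthree}{u_{\rm III}}
\newcommand{\Tr}{\operatorname{Tr}}

\begin{document}
\title{Conversion Bandwidth of Reed--Solomon Codes\\ in the Split Regime with $\rf<\kf<\ri$}
\author{Claude}
\date{Autonomous unpublished manuscript}
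\maketitle

\begin{abstract}
Convertible codes let a storage system change its erasure code without reading all of its data. In the split regime, one codeword of an $[\nii,\ki]$ code with redundancy $\ri$ becomes several codewords of an $[\nf,\kf]$ code with redundancy $\rf$. Wang and Hu recently found the least read bandwidth of a stable linear split between MDS array codes with $\rf<\kf<\ri$. Their bound has three cases, each met by a specially designed array code.

We ask whether the initial code can be a Reed--Solomon (RS) code over $\F_{q^\ell}$, with arbitrary $\F_q$-linear reads and $\F_q$-linear MDS final codes. For node repair, RS codes can match the best MDS array codes. We show that this fails for conversion, and that the three cases behave differently. In Case~I, an explicit RS code with $\ell=\kf$ attains the bound for every prime power $q\ge\ri$. In Case~II, away from its boundary with Case~III, no RS code attains it if $\ri>2\kf$. In Case~III, if $\ri\not\equiv0,-1\pmod{\kf}$, every RS code exceeds it by at least a fixed factor greater than one, independent of $q$, $\ell$ and the evaluation points. Finally, for $2\kf\le\ri\le\ki-2\kf$, fixed $q$ and $\ell\to\infty$, we determine the optimal bandwidth of almost all RS codes. It is asymptotic to the Case~II expression, even when the parameters belong to Case~III.
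\end{abstract}

\section{Introduction}

A distributed storage system protects $k$ data symbols by encoding them into $n$ symbols kept on different nodes. The best choice of $n$ and $k$ depends on the reliability of the devices, which changes as they age, and retuning these parameters saves a considerable amount of space~\cite{KRG}. Maturana and Rashmi~\cite{MR22} introduced \emph{convertible codes} to make such a change cheaper than re-encoding.

In the \emph{merge regime} several codewords are joined into one. In the \emph{split regime} a codeword of dimension $\ki=\lambda\kf$ is divided into $\lambda$ codewords of dimension $\kf$. The \emph{access cost} of a conversion counts the nodes involved, and its optimum for linear MDS codes is known~\cite{MR22,MMR}. In particular, every systematic linear MDS code can be split with optimal access cost~\cite{MMR}.

The \emph{bandwidth cost} counts the data transferred. It was determined for merges in~\cite{MR23}. For splits, Maturana and Rashmi~\cite{MRsplit} gave piggybacking constructions, which are optimal when $\rf\ge\kf$ or $\ri\le\kf$~\cite{MRsplit,WH1,SCR}. Wang and Hu~\cite{WH} settled the remaining range $\rf<\kf<\ri$ for stable linear conversions. Their answer has three cases: Case~I is $\ri\ge\ki$, and for $\ri<\ki$ a parameter $\Gamma$ separates Case~II ($\Gamma\ge1$) from Case~III ($\Gamma<1$). More recently, Ge \emph{et al.}~\cite{Ge} gave lower bounds for prescribed linear codes in terms of the ranks of their generator matrices.

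The optimal initial codes of~\cite{WH} are array codes built for the purpose, whereas storage systems commonly use Reed--Solomon (RS) codes. The same issue arose for node repair. Guruswami and Wootters~\cite{GW} repaired RS codes by downloading symbols of a subfield, Ye and Barg~\cite{YB16} approached the cut-set bound in this way, and Tamo, Ye and Barg~\cite{TYB} attained it. Thus the RS structure costs nothing in repair bandwidth, provided that the field is large enough.

In this paper, we study the corresponding question for stable linear splits with $\rf<\kf<\ri$. The initial code is an RS code over $\F_{q^\ell}$, and the final codes may be any $\F_q$-linear MDS array codes. We obtain the following results.
\begin{itemize}
\item \textbf{Improved lower bounds for all RS codes.}
If $2\kf<\ri<\ki$ and $\Gamma>1$, no RS code attains the bound of~\cite{WH} (Theorem~\ref{thm:strict}). In Case~III with $\ri\not\equiv0,-1\pmod{\kf}$, no sequence of RS codes even approaches it (Theorem~\ref{thm:gap}). The relative gap that we prove is small, but it is explicit and does not depend on the field.

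\item \textbf{The optimal bandwidth of almost all RS codes.}
In a range that contains $2\kf\le\ri\le\ki-2\kf$, for fixed $q$ and $\ell\to\infty$, the least read bandwidth of almost every RS code is
\[
(1+o(1))\,\frac{(\ki)^2\rf}{\ri(\kf-\rf)+\ki\rf}\,\ell
\]
(Theorems~\ref{thm:generic} and~\ref{thm:upper}). Within this range, almost all RS codes are therefore asymptotically optimal if and only if $\Gamma\ge1$ or $\kf\mid\ri$.

\item \textbf{An explicit optimal RS code for Case~I.}
If $\ri\ge\ki$, the bound is attained with $\ell=\kf$ for every prime power $q\ge\ri$ (Theorem~\ref{thm:caseI}). Each final codeword inherits one Galois orbit of evaluation points. The size of the base field can thus be linear in the code length, which is what~\cite{WH} asks for.
\end{itemize}

Section~\ref{sec:prelim} describes the model and recalls the results that we use. The lower bounds are proved in Section~\ref{sec:bounds} and the constructions are given in Section~\ref{sec:constructions}. Section~\ref{sec:conclusion} lists the cases that remain open.

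\section{Preliminaries}\label{sec:prelim}

Write $[a]=\{0,\ldots,a-1\}$. Throughout, $\ki=\lambda\kf$ with $\lambda\ge2$, $\nii=\ki+\ri$, $\nf=\kf+\rf$, and $1\le\rf<\kf<\ri$. Let $F=\F_q$ and $E=\F_{q^\ell}$. Subspaces and dimensions are over $F$ unless another field is named. For a subspace $S$ of a field, $S[X]_{<d}$ is the set of polynomials of degree less than $d$ with coefficients in $S$.

Put $\mathbf v(a)=(1,a,\ldots,a^{\ri-1})$ for $a\in E$, and $\mathbf v(\infty)=(0,\ldots,0,1)$. The $[\nii,\ki]$ \emph{RS code} with distinct points $a_i\in E\cup\{\infty\}$ is the kernel of the syndrome map
\[
H(\mathbf c)=\sum_{i\in[\nii]}c_i\mathbf v(a_i),\qquad \mathbf c\in E^{\nii}.
\]
Its nonzero codewords have weight greater than $\ri$. A vector indexed by a subset of the nodes is extended by zeros when $H$ is applied to it.

\begin{definition}[Split conversion of an RS code]\label{def:split}
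A split conversion consists of
\begin{itemize}
\item a partition of the nodes into groups $G_0,\ldots,G_{\lambda-1}$ of $\kf$ unchanged nodes each, and a set $\cR$ of $\ri$ retired nodes;
\item for each $t\in[\lambda]$, an $F$-linear parity map $\Phi_t:E^{G_t}\to(F^\ell)^{\rf}$ whose graph is an $[\nf,\kf,\ell]$ MDS array code;
\item a subspace $S_i\subseteq E$ for each node $i$, called its kernel.
\end{itemize}
For every codeword $\mathbf c$, the classes $c_i\bmod S_i$, $i\in[\nii]$, must determine all $\Phi_t(\mathbf c|_{G_t})$. The read bandwidth is $R=\sum_i(\ell-\dim S_i)$.
\end{definition}

If node $i$ stores $c_i$ in a basis that extends a basis of $S_i$, then reading $c_i\bmod S_i$ means reading $\ell-\dim S_i$ subsymbols. So this is a stable linear conversion in the sense of~\cite{WH}, with write bandwidth $\lambda\rf\ell$, except that the final codes may differ from each other. Our lower bounds allow this freedom. Our constructions use a single final code, in suitable bases at the nodes.

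Scaling the coordinates of the code does not change the achievable values of $R$, so generalized RS codes are covered. A M\"obius transformation of the points only scales the coordinates. We may therefore give any three chosen nodes $i_\infty,i_0,i_1$ the points $\infty,0,1$. If $B$ is a set of $\ri+1$ nodes containing $i_\infty$, then by Lagrange interpolation the codewords supported on $B$ are the $E$-multiples of $\mathbf c^B$, where
\begin{equation}\label{eq:minword}
c^B_{i_\infty}=-1,\qquad c^B_i=\prod_{j\in B\setminus\{i,i_\infty\}}(a_i-a_j)^{-1}\quad(i\in B\setminus\{i_\infty\}).
\end{equation}

Call a codeword \emph{invisible} if $c_i\in S_i$ for all $i$, and let $\cM$ be the space of invisible codewords. Let $Z_t$ be the projection of $\cM$ to $G_t$. Write $\cU=\bigcup_tG_t$ and
\[
u(I)=\sum_{i\in I}\dim S_i,\qquad u=u(\cU),\qquad \kappa=\sum_t\dim Z_t .
\]

\begin{lemma}\label{lem:invisible}
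The requirement in Definition~\ref{def:split} holds if and only if each $\Phi_t$ vanishes on $Z_t$. In that case every nonzero vector of $Z_t$ has weight greater than $\rf$, and
\begin{equation}\label{eq:chain}
\dim Z_t\le\frac{\kf-\rf}{\kf}\,u(G_t),\qquad
\ki\ell-R\le\dim\cM\le\kappa\le\frac{\kf-\rf}{\kf}\,u .
\end{equation}
\end{lemma}
\begin{proof}
The reads form a linear map on the code with kernel $\cM$ and rank at most $R$. This gives the equivalence and $\dim\cM\ge\ki\ell-R$. A vector of $Z_t$ followed by $\rf$ zero symbols is a final codeword, which gives the weight bound. Hence $Z_t$ embeds in $\prod_{i\in I}S_i$ for every $I\subseteq G_t$ of size $\kf-\rf$, and we average over $I$. Finally, $\dim\cM\le\kappa$ because a codeword is determined by its symbols in $\cU$.
\end{proof}

We next recall the result of Wang and Hu. For $\ri<\ki$, write $\ri=m\kf+\delta$ with $1\le\delta\le\kf$, and set
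\begin{gather*}
h=\lambda-m,\quad \Delta=\ri(\kf-\rf)+\ki\rf,\quad T=\ri+(h-1)\rf,\quad \Gamma=\frac{\ri(m\kf+h\rf)}{\ki\delta},\\
\utwo=\frac{\ki\kf\ri}{\Delta}\ell,\quad \uthree=\frac{\ki\ri}{T}\ell,\quad
\Rtwo=\frac{(\ki)^2\rf}{\Delta}\ell,\quad \Rthree=\Rtwo-(1-\Gamma)(\uthree-\utwo).
\end{gather*}
Note that $\Rtwo=\ki\ell-\frac{\kf-\rf}{\kf}\utwo$. Since $\Delta-\kf T=\rf(\kf-\delta)$, we have $\uthree\ge\utwo$, with equality if and only if $\kf\mid\ri$.

\begin{lemma}[{\cite[Lemma 4, Remark 2, Theorem 1 and Section 4]{WH}}]\label{lem:WH}
Every stable linear split between MDS array codes, with possibly different final codes, satisfies $R\ge R^*$, where
\[
R^*=\begin{cases}
\lambda\rf\ell,&\text{if }\ri\ge\ki\quad(\text{Case I}),\\
\Rtwo,&\text{if }\ri<\ki,\ \Gamma\ge1\quad(\text{Case II}),\\
\Rthree,&\text{if }\ri<\ki,\ \Gamma<1\quad(\text{Case III}).
\end{cases}
\]
Equality is attained for suitable $q$ and $\ell$. In Case~III one has $h\ge2$. Moreover, whenever $\ri<\ki$,
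\begin{equation}\label{eq:WH}
R\ge\Rtwo+(\Gamma-1)(u-\utwo)\qquad\text{and}\qquad u\le\uthree .
\end{equation}
\end{lemma}
In the notation of~\cite{WH} we have $x=\ki\ell-u$, and \eqref{eq:WH} consists of the rank inequality with index $m$ and the constraint $x\ge x_{\rm v}$.

We also need the following characterization of full noncommutative rank.

\begin{lemma}[{see~\cite{IQS}}]\label{lem:ncrank}
Let $\mathcal B$ be a linear space of square matrices over an algebraically closed field $\KK$. Suppose that $\dim_\KK\sum_{A\in\mathcal B}AW\ge\dim_\KK W$ for every $\KK$-subspace $W$. Then, for some $p\ge1$, the space $\mathcal B\otimes\KK^{p\times p}$ contains an invertible matrix.
\end{lemma}

\section{Rank Inequalities and Improved Lower Bounds for RS Codes}\label{sec:bounds}

We first prove a bound for generic evaluation points, which Section~\ref{sec:constructions} will match asymptotically. We then prove two bounds that hold for arbitrary points.

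\subsection{A Rank Inequality for Generic Points}

A tuple of elements of an extension of $F$ is \emph{$N$-generic} if it is not a zero of any nonzero polynomial over $F$ of degree less than $N$ in each variable. In this subsection we assume
\begin{equation}\label{eq:range}
\ri<\ki,\qquad\text{and either}\quad \kf\mid\ri\quad\text{or}\quad(\ri)^2\le\ki(\ri-\kf).
\end{equation}
This holds whenever $2\kf\le\ri\le\ki-2\kf$, because then $\lambda\ge4$ and $\ri(\ki-\ri)\ge2\kf(\ki-2\kf)\ge\ki\kf$.

Let $\omega$ be an indeterminate and let $\KK$ be the algebraic closure of $F(\omega)$. Let $\mathrm{ev}_t:\KK[X]_{<\ri}\to\KK^{\kf}$ evaluate a polynomial at the points $\omega^{2\ri t+i}$, $i\in[\kf]$. The next proof uses the folded Wronskian method of Guruswami and Kopparty~\cite{GK}.

\begin{lemma}\label{lem:wronskian}
Assume \eqref{eq:range}. Every $\KK$-subspace $W\subseteq\KK[X]_{<\ri}$ satisfies
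\[
\sum_{t\in[\lambda]}\dim_\KK\mathrm{ev}_t(W)\ge\frac{\ki}{\ri}\dim_\KK W .
\]
\end{lemma}
\begin{proof}
Let $s=\dim_\KK W>0$ and $\rho_t=\dim_\KK\mathrm{ev}_t(W)$. If $\kf\mid\ri$, any $\ri/\kf$ of the maps $\mathrm{ev}_t$ are jointly injective. The corresponding $\rho_t$ then sum to at least $s$, and averaging gives the claim.

Suppose instead that $(\ri)^2\le\ki(\ri-\kf)$. For a basis $(f_j)$ of $W$, let $D(X)=\det(f_j(\omega^iX))_{i,j\in[s]}$. A change of basis multiplies $D$ by a nonzero constant. For a basis of monic polynomials with distinct degrees, the leading coefficient of $D$ is a Vandermonde determinant in the elements $\omega^{\deg f_j}$. Hence $D\ne0$ and $\deg D\le s(\ri-1)-\binom s2$. A basis with distinct orders of vanishing at $0$ shows that $X^{\binom s2}$ divides $D$. So $D$ has at most $s(\ri-s)$ nonzero roots, counted with multiplicity.

Substitute $X=\omega^{2\ri t+e}$ with $-s<e<\kf$. These values are distinct. Let $n_e$ be the number of $i\in[s]$ with $i+e\in[\kf]$. The corresponding $n_e$ rows have rank at most $\rho_t$, so $D$ vanishes there to order at least $\max\{n_e-\rho_t,0\}$. The $n_e$ are the lengths of the diagonals of an $s\times\kf$ rectangle, and deleting its first $\rho_t$ rows and columns shortens each diagonal by $\rho_t$ or removes it. Therefore
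\[
\sum_t(s-\rho_t)(\kf-\rho_t)\le s(\ri-s).
\]
The function $(s-\rho)(\kf-\rho)$ is convex and strictly decreasing on $[0,\min\{s,\kf\}]$, and this interval contains $\rho^*=s\kf/\ri$. If the average of the $\rho_t$ were less than $\rho^*$, the left side would exceed
\[
\lambda(s-\rho^*)(\kf-\rho^*)=\frac{\ki(\ri-\kf)}{(\ri)^2}\,s(\ri-s)\ge s(\ri-s).
\]
Hence $\sum_t\rho_t\ge\lambda\rho^*=s\ki/\ri$.
\end{proof}

We turn these inequalities into one nonzero determinant, which will serve both the lower bound and the construction. A similar step, for multiplication of polynomials, appears in Huizenga's work on Steiner bundles~\cite{Hui}. For $i\in\cU$, let $t(i)$ be the index of its group.

\begin{lemma}\label{lem:det}
Assume \eqref{eq:range}. There are positive integers $\sigma,w$ with $\ri\sigma=\ki w$ and $\rf\mid w$, and matrices $P_t\in F^{\sigma\times w}$, such that the square block matrix
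\[
M(\mathbf X)=\bigl(X_i^{\,j}P_{t(i)}\bigr)_{j\in[\ri],\,i\in\cU}
\]
has nonzero determinant in $F[X_i:i\in\cU]$.
\end{lemma}
\begin{proof}
Let $\mathcal B$ consist of the maps
\[
(\mathrm{ev}_t\otimes A_t)_{t\in[\lambda]}:\ \KK[X]_{<\ri}\otimes\KK^{\ki}\longrightarrow\bigoplus_t\KK^{\kf}\otimes\KK^{\ri},
\qquad A_t\in\KK^{\ri\times\ki}.
\]
Both sides have dimension $\ri\ki$. Given a subspace $W$ of the domain, let $W_0\subseteq\KK[X]_{<\ri}$ be spanned by the components of its elements. The images of $W$ under $\mathcal B$ span $\bigoplus_t\mathrm{ev}_t(W_0)\otimes\KK^{\ri}$. By Lemma~\ref{lem:wronskian}, this space has dimension at least $\ki\dim_\KK W_0\ge\dim_\KK W$. Lemma~\ref{lem:ncrank} now gives an invertible map of the same form with $A_t\in\KK^{p\ri\times p\ki}$. Its transpose is a value of $M$, with $P_t=A_t^{\mathsf T}$.

Thus $\det M$ is a nonzero polynomial over $F$ in $\mathbf X$ and the entries of the $P_t$. It remains a nonzero polynomial in $\mathbf X$ for some $P_t$ over a finite extension $F_1$ of $F$. Replace each entry of $P_t$ by the matrix of multiplication by it on $F_1$. This only regards an invertible $F_1(\mathbf X)$-linear map as $F(\mathbf X)$-linear. Finally, replace $P_t$ by $I_{\rf}\otimes P_t$ to obtain $\rf\mid w$.
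\end{proof}

Fix such matrices, and fix an integer $N_0\ge\ri$ larger than the degree of $\det M$. These depend only on $q$ and the code parameters.

\begin{thm}\label{thm:generic}
Assume \eqref{eq:range}. Every split conversion of an RS code with $N_0$-generic points in $E$ satisfies $R\ge\Rtwo$.
\end{thm}
\begin{proof}
Let $Z=\prod_tZ_t\subseteq E^{\cU}$. The matrix $M(\mathbf a)$ is invertible. View it as a map from $w$ vectors in $E^{\cU}$ to $\sigma$ vectors in $E^{\ri}$. Each output is an $F$-linear combination of syndromes of restrictions of the inputs to single groups. So $Z^w$ is mapped injectively into $H(Z)^\sigma$, and
\begin{equation}\label{eq:rank}
\dim H(Z)\ge\frac{w}{\sigma}\,\kappa=\frac{\ri}{\ki}\,\kappa .
\end{equation}
The kernel of $H$ on $\prod_{i\in\cU}S_i$ has dimension at least $u-\ri\ell$. It consists of invisible codewords, so it lies in $Z$. By \eqref{eq:rank} and \eqref{eq:chain},
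\[
u-\ri\ell\le\Bigl(1-\frac{\ri}{\ki}\Bigr)\kappa\le\frac{(\ki-\ri)(\kf-\rf)}{\ki\kf}\,u=\Bigl(1-\frac{\Delta}{\ki\kf}\Bigr)u .
\]
Hence $u\le\utwo$, and \eqref{eq:chain} gives $R\ge\ki\ell-\frac{\kf-\rf}{\kf}\utwo=\Rtwo$.
\end{proof}

This exceeds $R^*$ exactly when $\Gamma<1$ and $\kf\nmid\ri$. For example, when a $[190,160]$ code is split into $[21,20]$ codes, $R^*\approx34.17\,\ell$ and $\Rtwo\approx35.07\,\ell$.

\subsection{A Strict Lower Bound in Case II}

We show that an optimal conversion would force every group to be a Galois orbit. The first step, which extracts a subfield from tight alignment, follows the idea of the subpacketization bound in~\cite{TYB}.

\begin{thm}\label{thm:strict}
Suppose that $2\kf<\ri<\ki$, and that $\Gamma>1$ or $\kf\mid\ri$. Then, for all $q$ and $\ell$, every split conversion of every RS code satisfies $R>R^*$.
\end{thm}
\begin{proof}
Under these assumptions $R^*=\Rtwo$. Suppose that $R=\Rtwo$. Then \eqref{eq:chain} gives $u\ge\utwo$ and \eqref{eq:WH} gives $u\le\utwo$. So every inequality in \eqref{eq:chain} is an equality. Put
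\[
\tau=\frac{\ri(\kf-\rf)}{\Delta}\ell,\qquad \bar u=\frac{\kf\tau}{\kf-\rf}=\frac{\ri\kf}{\Delta}\ell .
\]
Then $0<\tau<\bar u<\ell$, $\kappa=\ki\tau$, and $u(\cR)=\nii\ell-R-u=\ri\tau$.

\emph{Consequences of equality.} Since $\dim\cM=\ki\ell-R$, counting dimensions gives
\begin{equation}\label{eq:onto}
H\Bigl(\prod_{i\in[\nii]}S_i\Bigr)=E^{\ri}.
\end{equation}
Since $\dim\cM=\kappa$, the projection of $\cM$ to $\cU$ is $\prod_tZ_t$. Hence the space $\cM_t$ of invisible codewords supported on $G_t\cup\cR$ projects isomorphically onto $Z_t$. For $J\subseteq\cR$ of size $\kf$, a codeword supported on $G_t\cup(\cR\setminus J)$ has weight at most $\ri$ and is zero. So $\cM_t$ embeds in $\prod_{j\in J}S_j$, and $\dim Z_t\le u(J)$. Both sides have average $\kf\tau$ over $t$ and $J$. Therefore all these embeddings are bijections, $\dim Z_t=\kf\tau$, and $\dim S_j=\tau$ for $j\in\cR$.

The embeddings in the proof of Lemma~\ref{lem:invisible} are bijections for the same reason. So $\dim S_i=\bar u$ for $i\in\cU$, and $Z_t$ projects onto $S_i$ for $i\in G_t$.

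\emph{A common subfield.} Choose $i_\infty,i_0,i_1\in\cR$. Let $S=S_{i_\infty}$, let $F'=\{\xi\in E:\xi S\subseteq S\}$, which is a subfield of $E$, and let $g_t=\prod_{i\in G_t}(X-a_i)$. Consider $B=G_t\cup J'$, where $i_\infty\in J'\subseteq\cR$ and $|J'|=\ri-\kf+1$. For $j\in J'$, the bijection for $J=(\cR\setminus J')\cup\{j\}$ shows that $\xi\mathbf c^B$ is invisible if and only if $\xi c_j^B\in S_j$. Comparing $j$ with $i_\infty$ gives
\begin{equation}\label{eq:scaled}
S_j=c_j^BS,\qquad
c_j^B=g_t(a_j)^{-1}\prod_{j'\in J'\setminus\{j,i_\infty\}}(a_j-a_{j'})^{-1}\qquad(j\in J'\setminus\{i_\infty\}).
\end{equation}
Let $z\in\cR\setminus\{i_\infty,i_0,i_1\}$. Since $2\le\ri-\kf\le\ri-2$, some $J_0\subseteq\cR\setminus\{z,i_1\}$ of size $\ri-\kf$ contains $i_\infty$ and $i_0$. Apply \eqref{eq:scaled} with $j=i_0$ to $J_0\cup\{z\}$ and to $J_0\cup\{i_1\}$. This gives $a_zS=S$. Thus all finite retired points lie in $F'$, and \eqref{eq:scaled} becomes $S_j=g_t(a_j)^{-1}S$ for every $t$.

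It follows that $g_t(a_j)/g_{t'}(a_j)\in F'$ at the $\ri-1\ge2\kf$ finite retired points. Let $\phi$ generate the Galois group of $E/F'$, acting on coefficients. The polynomial $g_tg_{t'}^\phi-g_t^\phi g_{t'}$ has degree less than $2\kf$ and vanishes at all these points, so it is zero. For $t'\ne t$ the polynomials $g_t$ and $g_{t'}$ are coprime, and hence $g_t^\phi=g_t$. We conclude that $g_t\in F'[X]$ for all $t$, and $S_j=S$ for all $j\in\cR$.

\emph{The groups are Galois orbits.} Let $f\in S[X]_{<\kf}$. The power sums of the roots of $g_t$ lie in $F'$, so the syndrome of $(f(a_i))_{i\in G_t}$ lies in $S^{\ri}$. The vectors $\mathbf v(a_j)$, $j\in\cR$, form an invertible matrix over $F'$. So this vector extends to a codeword on $G_t\cup\cR$ whose retired symbols lie in $S$. Such codewords form a space of dimension at most $\kf\tau$ containing $\cM_t$, and this space is therefore $\cM_t$. Comparing dimensions gives
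\begin{equation}\label{eq:Zt}
Z_t=\{(f(a_i))_{i\in G_t}:f\in S[X]_{<\kf}\}.
\end{equation}
Suppose that $g_t$ has a factor $g\in F'[X]$ of degree $k'$, with $0<k'<\kf$. The polynomials in $(g_t/g)S[X]_{<k'}$ give a subspace of $Z_t$ of dimension $k'\tau$ supported on $k'$ nodes. By the weight bound in Lemma~\ref{lem:invisible}, its dimension is at most $\max\{k'-\rf,0\}\,\bar u$. But $k'\tau=(k'-k'\rf/\kf)\bar u$ is larger. Hence every $g_t$ is irreducible over $F'$.

The finite field $E$ contains only one extension $L$ of $F'$ of degree $\kf$, so $F'(a_i)=L$ for every $i\in\cU$. By \eqref{eq:Zt}, each $S_i$ with $i\in\cU$ equals the $L$-span $S^+$ of $S$. All finite points lie in $L$ and all kernels lie in $S^+$, so the left side of \eqref{eq:onto} lies in $(S^+)^{\ri}$. Since $\dim S^+=\bar u<\ell$, this is a contradiction.
\end{proof}

\subsection{A Uniform Gap in Case III}

If $R$ is close to $\Rthree$, the kernels within any $m+1$ groups are almost aligned. For an RS code, we show that this alignment spreads to all groups and produces an invisible codeword that Lemma~\ref{lem:invisible} forbids.

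\begin{thm}\label{thm:gap}
Suppose that $\ri<\ki$, $\Gamma<1$ and $\delta\le\kf-2$. Then, for all $q$ and $\ell$, every split conversion of every RS code satisfies
\[
R\ge R^*+\frac{1-\Gamma}{9(m+1)\ri T^2}\,\ell .
\]
\end{thm}
\begin{proof}
Call a union $A$ of $m+1$ groups a \emph{window}, so that $|A|\ge\ri+2$. For $I\subseteq A$ of size $\ri$, define
\[
\eta(A,I)=\ri\ell-u(I)-\frac{\rf}{\kf}\,u(\cU\setminus A),
\]
and let $\eta$ be the maximum of these numbers.

\emph{Alignment inside a window.} The invisible codewords supported on $\cU$ have dimension at least $u-\ri\ell$. By \eqref{eq:chain}, those supported on $A$ have dimension at least
\begin{equation}\label{eq:window}
u-\ri\ell-\frac{\kf-\rf}{\kf}\,u(\cU\setminus A)=u(A\setminus I)-\eta(A,I).
\end{equation}
They embed in $\prod_{i\in A\setminus I}S_i$, so $\eta(A,I)\ge0$.

Arrange $A$ on a cycle so that $I$ is an interval, and average $\eta(A,I)$ over the $|A|$ rotations of $I$. The result is $\ri\ell-\frac{\ri}{|A|}u(A)-\frac{\rf}{\kf}u(\cU\setminus A)$. Now arrange the groups on a cycle and average this over the $\lambda$ rotations of $A$. The result is $\ri\ell-Tu/\ki$. All terms are nonnegative, so
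\begin{equation}\label{eq:eta}
\eta\le|A|\lambda\Bigl(\ri\ell-\frac{Tu}{\ki}\Bigr)=(m+1)T(\uthree-u).
\end{equation}

Choose $i_\infty\in\cU$ with the largest kernel and put $S=S_{i_\infty}$. Choose $i_0,i_1$ in the same group as $i_\infty$, which is possible since $\kf\ge3$. For subspaces $V,V'$ of $E$, write $\partial(V,V')=\dim V-\dim(V\cap V')$. This quantity satisfies the triangle inequality and is unchanged when both spaces are multiplied by the same nonzero element.

Let $B$ be a set of $\ri+1$ nodes that contains $i_\infty$ and lies in a window $A$. Put $W_B=\{\xi\in E:\xi\mathbf c^B\in\cM\}$. For $i\in B$, apply \eqref{eq:window} with $I=B\setminus\{i\}$ and require the symbols in $A\setminus B$ to vanish. This gives $\dim W_B\ge\dim S_i-\eta$. Thus $c_i^BW_B$ has codimension at most $\eta$ both in $S_i$ and in $c_i^BS$, and
\begin{equation}\label{eq:close}
\partial(c_i^BS,S_i)\le\eta,\qquad \partial(S_i,c_i^BS)\le\eta\qquad(i\in B).
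\end{equation}

\emph{The points almost preserve $S$.} Let $\|\xi\|$ be the rank of the map $S\to E/S$, $s\mapsto\xi s$. Both $\|\xi\xi'\|$ and $\|\xi-\xi'\|$ are at most $\|\xi\|+\|\xi'\|$. For $\xi\ne0$ we have $\|\xi\|=\partial(\xi S,S)=\|\xi^{-1}\|$.

Let $z\in\cU\setminus\{i_\infty,i_0,i_1\}$. Since $m\ge1$, some window $A$ contains all four nodes. Since $|A|\ge\ri+2$, some $B_0\subseteq A\setminus\{z,i_1\}$ of size $\ri$ contains $i_\infty$ and $i_0$. For $B=B_0\cup\{z\}$ and $B'=B_0\cup\{i_1\}$, formula \eqref{eq:minword} gives $c^{B'}_{i_0}=a_zc^B_{i_0}$. By \eqref{eq:close},
\[
\|a_z\|=\partial(c^{B'}_{i_0}S,c^B_{i_0}S)\le2\eta .
\]
Also $\|0\|=\|1\|=0$. Hence, by \eqref{eq:minword}, $\|c_i^B\|\le4(\ri-1)\eta$ for \emph{every} $B\subseteq\cU$ of size $\ri+1$ containing $i_\infty$, whether or not $B$ lies in a window.

\emph{A forbidden codeword.} Since $h\ge2$, at least $(m+1)\kf>\ri$ unchanged nodes lie outside the group of $i_\infty$. Let $B^*$ consist of $\ri$ of them together with $i_\infty$. For each $i\in B^*\setminus\{i_\infty\}$, choose a set $B$ as in \eqref{eq:close} that contains $i$. Then
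\[
\partial(c_i^{B^*}S,S_i)\le\|c_i^{B^*}/c_i^B\|+\eta\le8\ri\eta .
\]
So the elements $\xi\in S$ for which $\xi\mathbf c^{B^*}$ is invisible form a subspace of codimension at most $8(\ri)^2\eta$ in $S$. This subspace is zero by Lemma~\ref{lem:invisible}, because $\mathbf c^{B^*}$ has weight one in the group of $i_\infty$. Hence $u/\ki\le\dim S\le8(\ri)^2\eta$.

Together with \eqref{eq:eta}, this gives
\[
\uthree=u+(\uthree-u)\le9(m+1)\ki(\ri)^2T\,(\uthree-u),
\]
that is, $\uthree-u\ge\ell/(9(m+1)\ri T^2)$. The first inequality in \eqref{eq:WH} reads $R\ge\Rthree+(1-\Gamma)(\uthree-u)$, and the theorem follows.
\end{proof}

\section{Constructions Attaining or Approaching the Lower Bounds}\label{sec:constructions}

In this section the nodes of $G_t$ are labeled $(t,i)$ with $i\in\Z_{\kf}$.

\subsection{Case I: $\ri\ge\ki$}

\begin{thm}\label{thm:caseI}
Suppose that $\ri\ge\ki$. For every prime power $q\ge\ri$ and $\ell=\kf$, there is an explicit RS code over $\F_{q^\ell}$ with a split conversion that uses a single final code and has $R=\lambda\rf\ell$.
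\end{thm}

The conversion uses traces, as in~\cite{GW}. Write $E=F(\alpha)$, and let $\Tr$ be the trace from $E$ to $F$.

\subsubsection{Construction of the final code}
For $t\in[\lambda]$ and $s\in[\rf]$, define the new symbols
\[
p_{t,s}=\sum_{i\in\Z_{\kf}}(\alpha^sc_{t,i})^{q^{-i}} .
\]
These are Vandermonde combinations of the elements $c_{t,i}^{q^{-i}}$ at the distinct points $\alpha^{q^{-i}}$. Take instead, as stored symbols, the $\rf$ parity symbols of the RS code with these $\kf$ data points and $\rf$ fixed parity points in $F$. They are invertible $E$-linear combinations of the $p_{t,s}$, so it suffices to compute the latter. The map $c\mapsto c^{q^{-i}}$ is an $F$-linear bijection, and so it only changes the basis in which the stored subsymbols are interpreted. The final code is therefore MDS, and it does not depend on $t$.

\subsubsection{Construction of the initial code}
The $q\ge\lambda\kf$ elements of $\alpha+F$ all have degree $\kf$ over $F$. So we can choose $\alpha_0,\ldots,\alpha_{\lambda-1}$ among them with distinct minimal polynomials $g_0,\ldots,g_{\lambda-1}$. Give node $(t,i)$ the point $\alpha_t^{q^i}$, and give the retired nodes distinct points of $F$.

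\subsubsection{Conversion and field size}
Choose $J\subseteq\cR$ of size $\ki$. From each $j\in J$, read $\Tr(\alpha^sc_j)$ for $s\in[\rf]$, and read nothing else. Then $R=\ki\rf=\lambda\rf\ell$.

Fix $t$ and $\xi\in E$. By the Chinese remainder theorem, some $f\in F[X]_{<\ri}$ vanishes at the points of $\cR\setminus J$, is divisible by every $g_{t'}$ with $t'\ne t$, and has $f(\alpha_t)=\xi$. Then $f(\alpha_t^{q^i})=\xi^{q^i}$. Multiply the parity check $\sum_jc_jf(a_j)=0$ by $\alpha^s$ and take traces. This gives
\[
\Tr(\xi p_{t,s})=\sum_i\Tr\bigl(\xi^{q^i}\alpha^sc_{t,i}\bigr)=-\sum_{j\in J}f(a_j)\Tr(\alpha^sc_j).
\]
The right side is known for every $\xi$, so $p_{t,s}$ is determined. The only condition on the field was $q\ge\ri$, and Theorem~\ref{thm:caseI} is proved. \qed

\subsection{Cases II and III: $\kf<\ri<\ki$}

\begin{thm}\label{thm:upper}
Fix $q$ and code parameters satisfying \eqref{eq:range}. There is a constant $C$ such that, for all $N\ge N_0$ and all $\ell$, every RS code over $\F_{q^\ell}$ with $N$-generic points has a split conversion with a single final code and
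\[
R\le\Rtwo+C\bigl(\ell/N+N^{\nii}\bigr).
\]
Consequently, if the points are chosen uniformly at random in $E$, then with probability tending to one as $\ell\to\infty$, the least read bandwidth lies between $\Rtwo$ and $\bigl(1+O(\ell^{-1/(\nii+1)})\bigr)\Rtwo$.
\end{thm}

We first attain the ratio $\Rtwo/\ell$ exactly with an auxiliary array code. As in~\cite{YB17}, its rows are RS codewords with varying points. We then transfer the conversion to the given code by means of monomial bases, in the manner of asymptotic interference alignment~\cite{CJMRS,YB16}.

Let $\LL=F(\theta)$ have degree $N^{\nii}$ over $F$, and put $b_i=\theta^{N^i}$ for $i\in[\nii]$. The monomials $\prod_ib_i^{e_i}$ with $e_i\in[N]$ form a basis of $\LL$. In particular, $\mathbf b$ is $N$-generic and $M(\mathbf b)$ is invertible. Take $\sigma,w,P_t$ from Lemma~\ref{lem:det}, and set
\[
\tau=\frac{(\kf-\rf)w}{\rf},\qquad \Omega=\Z_{\kf}^{\lambda},\qquad \ell_0=|\Omega|(\tau+\sigma).
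\]
Each $P_t$ is injective, because $M(\mathbf b)$ is invertible.

\subsubsection{Construction of the auxiliary initial code}
Each node stores a function $c:\Omega\to\LL^\tau\times\LL^\sigma$. At $\gamma\in\Omega$, the unchanged node $(t,i)$ uses the point $b_{t,i+\gamma_t}$, and a retired node $j$ uses $b_j$. The parity checks are
\begin{equation}\label{eq:aux}
\sum_{t,i}b_{t,i+\gamma_t}^{\,d}\,c_{t,i}(\gamma)+\sum_{j\in\cR}b_j^{\,d}\,c_j(\gamma)=0,\qquad d\in[\ri],\ \gamma\in\Omega .
\end{equation}
This is a direct sum of $\ell_0$ RS codes over $\LL$, and the points of each are a permutation of $\mathbf b$.

To define the kernels, fix a systematic $[\nf,\kf]$ RS code $\mathcal C_0$ over $\LL$. Its messages with zero parity form a $[\kf,\kf-\rf]$ MDS code. Consider arrays with $\kf w/\rf$ rows, each belonging to the latter code. In row $j$, mark the $\rf$ cells in columns $j,\ldots,j+\rf-1$ modulo $\kf$. The number of rows is a multiple of $\kf$, so each column has $\tau$ unmarked and $w$ marked cells. The unmarked cells form an information set. Hence these arrays are the graph of an $\LL$-linear map $\Lambda:(\LL^\tau)^{\kf}\to(\LL^w)^{\kf}$.

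For $s:\Omega\to\LL^\tau$, let $\Lambda_ts:\Omega\to\LL^w$ be obtained by applying $\Lambda$ along every line of $\Omega$ in direction $t$. Each retired node is read through the map
\[
\pi(s,y)=y-\sum_{t\in[\lambda]}P_t\Lambda_ts .
\]
Each node of $G_t$ has the kernel
\[
S'_t=\Bigl\{\Bigl(s,\ P_tv+\sum_{t'\ne t}P_{t'}\Lambda_{t'}s\Bigr):\ s:\Omega\to\LL^\tau,\ v:\Omega\to\LL^w\Bigr\}.
\]
We use $(s,v)$ as coordinates on $S'_t$. In these coordinates, $\pi$ restricts to $P_t(v-\Lambda_ts)$. Since $\ri\sigma=\ki w$, the ratio of the read bandwidth to the node size is
\begin{equation}\label{eq:ratio}
\frac{\ri\sigma+\ki(\sigma-w)}{\tau+\sigma}=\frac{\ki\sigma}{\tau+\sigma}=\frac{(\ki)^2\rf}{\Delta}.
\end{equation}

\subsubsection{Construction of the final code}
Write the symbol of node $(t,i)$ as an element of $S'_t$, with coordinates $(s_{t,i},v_{t,i})$, plus an element of a fixed complement. For $e\in\Z_{\kf}$, define
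\[
\hat s_{t,e}(\gamma)=s_{t,e-\gamma_t}(\gamma),\qquad \hat v_{t,e}(\gamma)=v_{t,e-\gamma_t}(\gamma).
\]
For each $e$ and each line in direction $t$, the values $(\hat s_{t,e}(\gamma),\hat v_{t,e}(\gamma))$ along the line fill the unmarked and marked cells of an array as above. Its $\kf$ columns come from distinct nodes, and these arrays use every coordinate $s_{t,i}(\gamma)$, $v_{t,i}(\gamma)$ exactly once. Encode every row of every such array with $\mathcal C_0$. Encode the coordinates in the complements with $\mathcal C_0$ as well, one from each node at a time.

The result is a direct sum of MDS codes with one symbol per node, so it is MDS. After exchanging directions $t$ and $0$ of $\Omega$, neither this code nor the coordinate description of the kernels depends on $t$.

To verify the conversion, let $\mathbf c$ be an invisible codeword of \eqref{eq:aux}, and put $\hat c_{t,e}(\gamma)=c_{t,e-\gamma_t}(\gamma)$. For $t'\ne t$, the map $\Lambda_{t'}$ acts separately on each hyperplane where $\gamma_t$ is constant. Hence $\hat c_{t,e}$ lies in $S'_t$ and has coordinates $(\hat s_{t,e},\hat v_{t,e})$. The checks \eqref{eq:aux} read
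\[
\sum_{t,e}b_{t,e}^{\,d}\,\hat c_{t,e}+\sum_{j\in\cR}b_j^{\,d}\,c_j=0,\qquad d\in[\ri].
\]
The coefficients no longer depend on $\gamma$, so applying $\pi$ gives
\[
\sum_{t,e}b_{t,e}^{\,d}\,P_t\bigl(\hat v_{t,e}-\Lambda_t\hat s_{t,e}\bigr)=0,\qquad d\in[\ri].
\]
Since $M(\mathbf b)$ is invertible, $\hat v_{t,e}=\Lambda_t\hat s_{t,e}$ for all $t$ and $e$. Every row of every array thus has zero parity. The coordinates in the complements are zero too, so all final parities of $\mathbf c$ vanish.

\subsubsection{Conversion of the RS code and field size}
Let the points $\mathbf a$ in $E$ be $N$-generic. The monomials $\mathbf a^{\mathbf e}$ with $\mathbf e\in[N]^{\nii}$ then span a subspace $Q$ of dimension $N^{\nii}\le\ell$. Let $p$ be the largest multiple of $\ell_0$ with $(p+1)N^{\nii}\le\ell$.

There are nonzero $\xi_0,\ldots,\xi_{p-1}\in E$ for which the sum $\sum_\nu\xi_\nu Q$ is direct. Indeed, if $\dim V+\dim Q\le\ell$, then at most $(|V|-1)(|Q|-1)<q^\ell-1$ nonzero elements $\xi$ satisfy $\xi Q\cap V\ne0$, so the $\xi_\nu$ can be chosen one at a time.

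Take $p/\ell_0$ copies of the auxiliary code, so that a node stores an element of $\LL^p$. Let $\mathbf b^{(\nu)}$ be the permutation of $\mathbf b$ used in coordinate $\nu$. Define an injective $F$-linear map $\iota:\LL^p\to E$ by sending the monomial $(\mathbf b^{(\nu)})^{\mathbf e}$ in coordinate $\nu$ to $\xi_\nu\mathbf a^{\mathbf e}$. Let $Y_i\subseteq\LL^p$ be spanned by the monomials with $e_i\le N-\ri$. Its codimension is at most $\ri\ell/N$. For $d\in[\ri]$ and $\mathbf y\in Y_i$,
\begin{equation}\label{eq:intertwine}
\iota\bigl(((b_i^{(\nu)})^d\,y_\nu)_{\nu\in[p]}\bigr)=a_i^d\,\iota(\mathbf y).
\end{equation}

Let $S_i$ be the image under $\iota$ of the intersection of $Y_i$ with the auxiliary kernel of node $i$. Write $E=\iota(\LL^p)\oplus E'$, where $N^{\nii}\le\dim E'<(\ell_0+1)N^{\nii}$. On $\iota(\LL^p)$ use the auxiliary final code. On $E'$ use an $[\nf,\kf]$ RS code over the field with $|E'|$ elements. By \eqref{eq:intertwine} and the injectivity of $\iota$, every invisible codeword of the given RS code is the image of an invisible auxiliary codeword. Its final parities therefore vanish, and Lemma~\ref{lem:invisible} gives a split conversion.

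It remains to make the same subsymbols readable in every group. In the coordinates of the common final code, the kernels of the nodes $(t,i)$, $t\in[\lambda]$, have codimension at most $\ri\ell/N$ in one common subspace. Replace them by their intersection, and choose a basis that extends a basis of this intersection. Shrinking kernels preserves the conversion. By \eqref{eq:ratio},
\[
R\le\Rtwo+\nii\bigl(\lambda\ri\ell/N+(\ell_0+1)N^{\nii}\bigr),
\]
which is the first assertion of Theorem~\ref{thm:upper}.

For the second, take $N=\lfloor\ell^{1/(\nii+1)}\rfloor$. By the Schwartz--Zippel lemma and a union bound over polynomials, independent uniform points fail to be $N$-generic with probability at most $\nii N\,q^{N^{\nii}-\ell}$. This tends to zero, and $N$-generic points are distinct. Theorem~\ref{thm:generic} supplies the lower bound. \qed

\begin{remark}
If $E=F(\vartheta)$ and $\ell\ge N^{\nii}$, the points $a_i=\vartheta^{N^i}$ are $N$-generic. So Theorem~\ref{thm:upper} also applies to explicit initial codes. The subpacketization it needs is at least exponential in $\nii$, and its final codes are array codes that need not be linear over $E$.
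\end{remark}

\begin{remark}
The auxiliary code meets $\Rtwo$ exactly, although each of its rows is an RS codeword. Its points rotate independently in different groups. Theorem~\ref{thm:strict} excludes this for a single RS code because one Frobenius map rotates all the orbits at once.
\end{remark}

\section{Conclusion}\label{sec:conclusion}

We studied how far the optimal split conversions of Wang and Hu can be carried over to an initial RS code, within the stable linear model. In Case~I, an explicit RS code with $\ell=\kf$ is optimal. For $2\kf<\ri\le\ki-2\kf$ and $\Gamma>1$, almost all RS codes approach the optimum, but none attains it. In Case~III with $\ri\not\equiv0,-1\pmod{\kf}$, all RS codes stay a fixed factor away from it. Under \eqref{eq:range}, the limiting bandwidth of almost all RS codes is given by the Case~II expression.

Some cases remain open. In Case~III we do not know whether special points can give $R<\Rtwo$ under \eqref{eq:range}, or whether they can approach $R^*$ when $\delta=\kf-1$. Theorem~\ref{thm:strict} does not cover $\ri\le2\kf$, or $\Gamma=1$ with $\kf\nmid\ri$. The limiting bandwidth for generic points is undetermined when $\ri<\ki$ and \eqref{eq:range} fails. It would also be useful to know whether RS codes can approach $\Rtwo$ with polynomial subpacketization.

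\end{document}
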